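# Limits of Multi-Letter Superposition Noisy Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superposition noisy network coding is obtained from the superposition-forward scheme of Cover and El Gamal by making the channel inputs independent. We ask what independence costs, and whether superposition-forward recovers the loss, when both schemes may be applied to arbitrarily long blocks of channel uses. We show that even multi-letter superposition-forward does not achieve the relay channel capacity. For every integer $K\ge2$, there is a finite relay channel of capacity $K$ on which both schemes achieve at most $3\log K+8$ bits. For single source networks with $m$ transmitting nodes, a new upper bound shows that a negligible rate of dependence can multiply the independent-input sum capacity by at most $m$, asymptotically. The factor $m$ is approached with large alphabets. For the Gaussian relay channel with a common noise, unit direct gain and nonzero source-relay gain $a<1$, the capacity is found to first order in the source power. To this order, multi-letter superposition-forward recovers at most half of the loss due to independence.

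## I. Introduction

In a discrete memoryless relay network, a source sends a message to its destinations with the help of other nodes. A relay can describe what it hears to the destination. It can also use what it hears to correlate its input with that of the source. The capacity is unknown in general, even with one relay.

Cover and El Gamal [2, Theorem 7] combined these two uses in the superposition-forward scheme. The relay decodes part of the message, which supplies the correlation, and compresses its observation. Later backward decoding variants give the same rate [4]. Noisy network coding with partial decode-forward also reduces to this rate on three nodes [5].

Lim et al. [3] extended compress-forward to networks by noisy network coding. Ramalingam and Wang [1] added a decoded layer to obtain superposition noisy network coding. To do so they made the inputs of the nodes independent. They noted that this loses rate relative to superposition-forward, and that superposition-forward was optimal in every case of known capacity.

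In this paper, we ask how large the loss from independence is, and whether decoding can recover it. We allow both schemes to treat any number of channel uses as one letter. This freedom often removes all loss. The Han–Kobayashi and Marton bounds are suboptimal [7], [8], but their multi-letter versions give the capacity regions. Similarly, multi-letter noisy network coding is optimal when the relay reaches the destination over a separate bit pipe, because the relay index of any code can serve as the compressed signal. We show that the general relay channel behaves differently.

The closest earlier result we know is that linear relaying can beat decode-forward and compress-forward evaluated with Gaussian distributions [6]. Our comparisons hold against all distributions and all block lengths. Large gains from a little dependence are known when an extra node coordinates the transmitters [9]–[11], and we adapt the channel of [9] to a network without such a node. The Gaussian relay channel with correlated noises was studied in [13], and its capacity is known within $\frac12\log3$ bits [14]. With fully correlated noises and a separate bit pipe, compress-forward is optimal [12].

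Section II bounds the multi-letter rates and the capacity of the single relay channel, and gives the exponential separation. Section III finds the largest gain from weak dependence in multicast networks. Section IV treats the Gaussian relay channel, and Section V evaluates the bounds. Logarithms are to base 2.

## II. Multi-Letter Rates for the Single Relay Channel

Let $W=p(y_2,y_3|x_1,x_2)$ be a relay channel with source 1, relay 2, destination 3 and capacity $C$. The relay input $X_{2i}$ is a function of $Y_2^{i-1}$. For a distribution

$$p(v)p(u,x_1|v)p(x_2|v)p(y_2,y_3|x_1,x_2)p(\hat y_2|u,v,x_2,y_2),\tag{1}$$

let $\Delta=I(\hat Y_2;Y_2|U,V,X_1,X_2,Y_3)$ and

$$
\begin{aligned}
I_1&=I(U;Y_2|V,X_2)+I(X_1;\hat Y_2,Y_3|U,V,X_2),\\
I_2&=I(X_1,X_2;Y_3)-\Delta,\\
I_3&=I(U;Y_2|V,X_2)+I(X_1,X_2;Y_3|U,V)-\Delta .
\end{aligned}
$$

Define $R_S(W)=\sup\min\{I_1,I_2,I_3\}$, with the supremum over (1).

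This rate is at least that of either scheme. Both schemes use distributions (1) in which $p(x_1|u,v)=p(x_1|u)$ and the law of $\hat Y_2$ does not involve $v$. Conditioning on $V$ is then immaterial once $U$ and $X_2$ are given.

Superposition-forward achieves $\min\{I_1,I_2\}$ subject to $I(\hat Y_2;Y_2|U,X_2,Y_3)\le I(X_2;Y_3|V)$. Since $U$ and $X_2$ are independent given $V$, this constraint implies

$$I(X_1;\hat Y_2|U,X_2,Y_3)=I(\hat Y_2;Y_2|U,X_2,Y_3)-\Delta\le I(X_2;Y_3|U,V)-\Delta .$$

Hence $I_1\le I_3$, and the rate is at most $R_S$.

Superposition noisy network coding [1, Theorem 1] takes $U$ and $V$ independent. It achieves $R_{SN}=\sup(R'+R'')$, where

$$
\begin{aligned}
R'&<\min\{I(U;Y_2|X_2),\ I(U,V;Y_3)\},\\
R''&<\min\{I(X_1;\hat Y_2,Y_3|U,X_2),\ I(X_1,X_2;Y_3|U,V)-\Delta\}.
\end{aligned}
$$

Three of the four sums of these bounds are $I_1,I_2,I_3$, so $R_{SN}\le R_S$.

Let $W^n$ denote $n$ uses of $W$ regarded as one use. The multi-letter rates are

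$$R_{SN}^\infty=\sup_n\tfrac1nR_{SN}(W^n),\qquad R_S^\infty=\sup_n\tfrac1nR_S(W^n).$$

For $jk\in\{12,13,23\}$, let $C_{jk}$ be the capacity from $X_j$ to $Y_k$ when the other input is held at its best constant value. Let

$$C_\perp=\max_{p(x_1)p(x_2)}I(X_1,X_2;Y_3).$$

Codes whose two inputs are independent at each time cannot achieve more than $C_\perp$.

**Theorem 1.** For any discrete memoryless relay channel,

$$R_{SN}^\infty\le C_\perp,\qquad R_S^\infty\le C_\perp+C_{12},\qquad \sqrt C\le\sqrt{C_{13}+C_{23}}+\sqrt{C_{12}} .$$

*Proof:* Independent input vectors satisfy

$$I(X_1^n,X_2^n;Y_3^n)\le\sum_iI(X_{1i},X_{2i};Y_{3i})\le nC_\perp .$$

Applying this to $I_2$ gives the first bound. In $I_3$, the first term is at most $I(X_1^n;Y_2^n|V,X_2^n)\le nC_{12}$. The second term is at most $nC_\perp$, because the inputs are independent given $(U,V)$. This gives the second bound. For the third we use an auxiliary receiver, in the manner of [15], [16].

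*Auxiliary receiver:* Fix a code of length $n$ with message $M$, write $\mathbf X_i=(X_{1i},X_{2i})$, and let $\theta>0$. At time $i$, draw an independent Poisson number $N_i$ of mean $\theta$. Let $\tilde Y_i$ consist of $N_i$ and of $N_i$ fresh independent samples from $p(y_3|\mathbf X_i)$. No node observes $\tilde Y_i$, so the channel from $\mathbf X^n$ to $\tilde Y^n$ is memoryless and has no feedback.

Fix $i$. Let $\delta_k$ be the information that a $k$th sample gives about $\mathbf X_i$, conditioned on $\tilde Y^{i-1}$ and the first $k-1$ samples. The samples are conditionally i.i.d., so $\delta_k$ is nonincreasing. Jointly with $(\mathbf X_i,\tilde Y^i)$, the true output $Y_{3i}$ is distributed as one more sample. The Poisson identity $\mathsf E[Nf(N)]=\theta\,\mathsf Ef(N+1)$ gives

$$I(\mathbf X_i;\tilde Y_i|\tilde Y^{i-1})=\mathsf E\sum_{k=1}^{N_i}\delta_k\ge\mathsf E[N_i\delta_{N_i}]=\theta\, I(\mathbf X_i;Y_{3i}|\tilde Y^i).$$

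We have the Markov chains $(M,Y_3^{i-1},\tilde Y^{i-1})-\mathbf X_i-\tilde Y_i$ and $(M,Y_3^{i-1},\tilde Y^i)-\mathbf X_i-Y_{3i}$. Therefore

$$
\begin{aligned}
I(M;Y_3^n)&\le\sum_i\big[I(M;\tilde Y_i|Y_3^{i-1},\tilde Y^{i-1})+I(M;Y_{3i}|Y_3^{i-1},\tilde Y^{i})\big]\\
&\le\sum_i\big[I(\mathbf X_i;\tilde Y_i|\tilde Y^{i-1})+I(\mathbf X_i;Y_{3i}|\tilde Y^{i})\big]\\
&\le(1+1/\theta)\,I(\mathbf X^n;\tilde Y^n).
\end{aligned}\tag{2}
$$

*Analysis of the rate:* The dependence between the inputs satisfies

$$I(X_1^n;X_2^n)\le I(M;Y_2^n)\le\sum_iI(X_{1i};Y_{2i}|X_{2i})\le nC_{12}.$$

It follows that

$$
\begin{aligned}
I(\mathbf X^n;\tilde Y^n)&\le I(X_1^n;X_2^n)+I(X_1^n;\tilde Y^n|X_2^n)+I(X_2^n;\tilde Y^n|X_1^n)\\
&\le nC_{12}+n\theta(C_{13}+C_{23}).
\end{aligned}
$$

By (2) and Fano's inequality, $C\le(1+1/\theta)\big(C_{12}+\theta(C_{13}+C_{23})\big)$. The infimum over $\theta$ gives the third bound. ∎

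Section III shows that correlation the relay does not decode can take the capacity well above $C_\perp+C_{12}$. We first show that both schemes can fail even when no correlation is possible.

**Theorem 2.** For every integer $K\ge2$, there is a discrete memoryless relay channel with $C_{12}=0$ such that

$$C=K,\qquad R_{SN}^\infty\le R_S^\infty\le3\log K+8 .$$

The capacity equals the cut-set bound and is achieved with zero error by uncoded forwarding.

*Proof:* The relay sees $K$ masks but does not know which one the destination needs. It has the rate to describe only one. If it forwards all of them uncoded, the source can select the right one in the channel.

*Channel construction:* Let $q=2^K$. The source input is $X_1=(A,B)\in\mathbb Z_q^2$. The relay input $X_2$ is a function $\mathbb Z_q\to\mathbb Z_q$ that takes at most $K$ values. At each use, the channel independently draws uniform masks $T_1,\dots,T_K\in\mathbb Z_q$ and a uniformly random function $\phi:\mathbb Z_q\to[1:K]$. The outputs are

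$$Y_2=(\phi,T_1,\dots,T_K),\qquad Y_3=(Z,\,X_2(B)),\qquad Z=A+T_{\phi(A)} .$$

The output $Y_2$ is independent of the inputs, so $C_{12}=0$. The component $Z$ is also independent of the inputs. Hence $I(X_1,X_2;Y_3)\le K$ for every input distribution, and $C\le K$.

*Encoding and decoding:* The source sends a new message symbol $A_i$ at time $i$ and sets $B_{i+1}=A_i$. At time $i+1$, the relay sends the function $x\mapsto T_{i,\phi_i(x)}$. The destination receives $T_{i,\phi_i(A_i)}$ and subtracts it from $Z_i$. Thus $C=K$.

*Analysis of the multi-letter rate:* Fix a distribution (1) for $W^n$. All channel variables now denote vectors of length $n$. Put $\Omega=(U,V,X_2)$. Given $\Omega$, the input $X_1$ is independent of $(Y_2,\hat Y_2)$, and $Y_2$ is uniform.

We may assume $I_2\ge0$, so that $\Delta\le nK$. Given $(\Omega,X_1)$, the output $Y_3$ is equivalent to $Z$. Hence

$$I(\hat Y_2;Y_2|\Omega)=I(\hat Y_2;Y_2|\Omega,X_1)\le H(Z)+\Delta\le2nK.\tag{3}$$

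Given $\Omega$, the vector $X_2(B)$ takes at most $K^n$ values. Revealing $\phi$ to the destination therefore gives

$$I_1\le n\log K+I(A;Z|\hat Y_2,\phi,\Omega).\tag{4}$$

We next reveal the likely symbols of $A$, by a simple form of the partitioning used in [17]. Fix $\Omega$, and call all positions free. Suppose that some free position $i$ and value $x$ satisfy $\mathsf P\{A_i=x\}\ge K^{-2}$, conditioned on the answers so far. Ask whether $A_i=x$, for the first such pair in a fixed order. If the answer is yes, position $i$ is no longer free. Repeat until no such pair remains. No question is asked twice, so the process stops.

Let $\Gamma$ be the list of answers. A question with success probability $p\ge K^{-2}$ has entropy at most $p\log(e/p)\le p\log(eK^2)$. The expected sum of the success probabilities is the expected number of yes answers, which is at most $n$. Thus $H(\Gamma|\Omega)\le n\log(eK^2)$, and

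$$I(A;Z|\hat Y_2,\phi,\Omega)\le n\log(eK^2)+I(A;Z|\hat Y_2,\phi,\Omega,\Gamma).\tag{5}$$

Now condition on values of $(\phi,\Omega,\Gamma)$. The $nK$ masks are still independent and uniform, and $A$ is still independent of $(T,\hat Y_2)$. Position $i$ uses the mask with index $(i,\phi_i(A_i))$. The free positions use a random set $\mathcal L$ of indices, determined by $A$. The other positions use a fixed set $\mathcal H$, and their part of $Z$ is equivalent to $T_{\mathcal H}$. Therefore

$$I(A;Z|\hat Y_2)\le K|\mathcal L|-H(T_{\mathcal L}|\hat Y_2,T_{\mathcal H},A)=\sum_{\mathcal S}\mathsf P\{\mathcal L=\mathcal S\}\,I(T_{\mathcal S};\hat Y_2|T_{\mathcal H}).$$

Order the indices with $\mathcal H$ first, and let $w_j=I(T_j;\hat Y_2|T_{<j})$. These numbers sum to $I(T;\hat Y_2)$. By independence of the masks, conditioning on only some of the earlier masks gives at most $w_j$. As in the usual proof of Shearer's lemma, the chain rule then gives

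$$I(T_{\mathcal S};\hat Y_2|T_{\mathcal H})\le\sum_{j\in\mathcal S}w_j$$

for every $\mathcal S$ disjoint from $\mathcal H$.

Let $\pi_j=\mathsf P\{j\in\mathcal L\}$. Apply the last inequality to the indices with $\pi_j\le2/K$, and charge $K$ bits for each remaining index. This yields

$$I(A;Z|\hat Y_2)\le\frac2K\,I(T;\hat Y_2)+K\sum_j\pi_j\mathbf 1\{\pi_j>2/K\}.\tag{6}$$

We average (6) over $(\phi,\Omega,\Gamma)$. Since $\Gamma$ is independent of $(Y_2,\hat Y_2)$ given $\Omega$, the first term averages to at most $4n$ by (3).

For the second term, fix $(\Omega,\Gamma)$, so that $\phi$ is uniform. For $j=(i,k)$ with $i$ free,

$$\pi_j=\sum_x\mathsf P\{A_i=x\}\,\mathbf 1\{\phi_i(x)=k\}.$$

Each weight is below $K^{-2}$, so $\pi_j$ has mean $1/K$ and variance at most $K^{-3}$. Also, $\pi>2/K$ implies $\pi\le2K(\pi-1/K)^2$. The second term therefore averages to at most $K\cdot nK\cdot2K\cdot K^{-3}=2n$.

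Combining (4)–(6) gives $I_1/n\le3\log K+\log e+6<3\log K+8$. ∎

## III. Cost of Independent Inputs for Multicast Networks

Consider a network with source 1, relays $2,\dots,m$, and a set $\mathcal D$ of destinations that do not transmit. The source has no feedback. Let $C$ be the multicast capacity, and write $\mathbf X=(X_1,\dots,X_m)$. Let $C_{kd}$ be the capacity from $X_k$ to $Y_d$ with the other inputs held at their best constant values. Define

$$C_\perp=\min_{d\in\mathcal D}\ \max_{\prod_kp(x_k)}I(\mathbf X;Y_d),$$

$$\Lambda=\max_{p(\mathbf x)}\Big[\sum_{k=2}^mH(Y_k|X_k)-H(Y_2,\dots,Y_m|\mathbf X)\Big].$$

As before, $C_\perp$ bounds every scheme with independent inputs, at every block length. The quantity $\Lambda$ bounds the rate at which the nodes can acquire dependence. For $m=2$ it equals $C_{12}$.

**Theorem 3.** Fix $m\ge2$.

(a) Every such discrete memoryless network satisfies

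$$\sqrt C\le\min_{d\in\mathcal D}\Big(\sum_{k=1}^mC_{kd}\Big)^{1/2}+\sqrt{(m-1)\Lambda}\ \le\ \sqrt{mC_\perp}+\sqrt{(m-1)\Lambda}.$$

(b) For every sufficiently large integer $q$, there is such a network with one destination and

$$\Lambda\le\log(2m),\qquad C\ge m\log q-\log(2m),\qquad C_\perp\le\log q+O(\log\log q).$$

Hence the largest possible limit of $C/C_\perp$, along networks with $\Lambda/C_\perp\to0$, is exactly $m$.

*Proof:* We prove (a) first and then construct the networks of (b).

*Converse:* Fix $d$. Inequality (2) holds with $Y_d$ in place of $Y_3$, by the same proof. Let $X_{-k}^n$ denote all input sequences except the $k$th. The chain rule gives

$$I(\mathbf X^n;\tilde Y^n)\le\sum_{k=1}^mI(X_k^n;\tilde Y^n|X_{-k}^n)+\sum_{k=1}^{m-1}I(X_k^n;X_{-k}^n).$$

The first sum is at most $n\theta\sum_kC_{kd}$. The $m$ input sequences are functions of $M,Y_2^n,\dots,Y_m^n$, respectively. Each term of the second sum is therefore at most

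$$
\begin{aligned}
&H(M)+\sum_{k=2}^mH(Y_k^n)-H(M,Y_2^n,\dots,Y_m^n)\\
&\qquad\le\sum_{i=1}^n\Big[\sum_{k=2}^mH(Y_{ki}|X_{ki})-H(Y_{2i},\dots,Y_{mi}|\mathbf X_i)\Big]\le n\Lambda .
\end{aligned}
$$

Optimizing over $\theta$ gives the first inequality in (a). The second holds because a distribution with all inputs but one held constant is a product distribution.

*Channel construction:* The multiple access part adapts the two-user construction of [9]. Masking the source input by noise known to the relays follows [11], [12].

Let $t=\lceil(\ln q)^4\rceil$, $\epsilon=t^{-1/3}$ and $D=\lceil q^{m-1}/(2m)\rceil$. A *rectangle* in $[1:q]^m$ is obtained by fixing $m-2$ coordinates and restricting each of the other two to at most $t$ values. We need a set $\mathcal E\subset[1:q]^m$ with two properties.

1. Every rectangle $\mathcal R$ satisfies $|\mathcal R\cap\mathcal E|\le|\mathcal R|/m+\epsilon t^2$.
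2. Every value of the first coordinate occurs in exactly $D$ points of $\mathcal E$.

Include each point independently with probability $1/m$. By Hoeffding's inequality, a given rectangle violates property 1 with probability at most $\exp(-2t^{4/3})$. There are at most $m^2q^m(q+1)^{2t}=\exp(o(t^{4/3}))$ rectangles. By the same inequality, every first coordinate occurs at least $D$ times with probability tending to one. For large $q$, some outcome meets both conditions. Deleting surplus points gives $\mathcal E$.

The source input is $(A,B,B')\in\mathbb Z_D\times[1:q]^2$, and each relay input lies in $[1:q]$. The channel draws $S$ uniformly from $\mathbb Z_D$. The relay outputs are such that $(B,Y_2,\dots,Y_m)$ is the $S$th point of $\mathcal E$ with first coordinate $B$.

Put $\xi=(B',X_2,\dots,X_m)$. The destination receives $A+S$ and a point $\xi^*\in\mathcal E$. This point equals $\xi$ if $\xi\in\mathcal E$, and is a fixed point of $\mathcal E$ otherwise. For this network,

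$$\Lambda\le(m-1)\log q-\log D\le\log(2m).$$

Since $A+S$ is independent of the inputs, $I(\mathbf X;Y_d)=H(\xi^*)\le\log(qD)$.

*Encoding and decoding:* The source sends a new pair $(A_i,B_i)$ at time $i$ and sets $B'_{i+1}=B_i$. Each relay repeats its last observation. Then $\xi_{i+1}\in\mathcal E$, and this point reveals $B_i$ and $S_i$, and hence $A_i$. Thus $C=\log(qD)\ge m\log q-\log(2m)$.

*Analysis of independent inputs:* Let the coordinates of $\xi$ be independent. Call a value of a coordinate light if its probability is at most $1/t$. Each coordinate has fewer than $t$ other values. Let $\mathcal L$ be the random set of coordinates that take light values. We claim that

$$\mathsf P\{\xi\in\mathcal E,\ \mathcal L=\mathcal S\}\le\tfrac1m\mathsf P\{\mathcal L=\mathcal S\}+\epsilon\qquad\text{if }|\mathcal S|\ge2 .$$

To see this, condition on all coordinates except two members of $\mathcal S$. The light part of each remaining marginal has entries in $[0,1/t]$ and total mass at most one. It is thus a convex combination of vectors $\mathbf 1_{\mathcal A}/t$ with $|\mathcal A|\le t$. The claim follows from property 1 by bilinearity.

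Summing over $\mathcal S$ gives

$$\mathsf E\big[|\mathcal L|\,\mathbf 1\{\xi\in\mathcal E\}\big]\le\mathsf P\{|\mathcal L|=1\}+\mathsf P\{|\mathcal L|\ge2\}+m2^m\epsilon\le1+m2^m\epsilon .$$

Describe $\xi^*$ by stating whether $\xi\in\mathcal E$ and, if so, the set $\mathcal L$ and the coordinate values. Then

$$H(\xi^*)\le1+m+m\log t+(1+m2^m\epsilon)\log q .$$

Since $\epsilon\log q\to0$, this proves (b). By (a), $C_\perp\to\infty$ for these networks, so $\Lambda/C_\perp\to0$ and the last statement follows. ∎

For $m=2$, Theorems 1 and 3 give single relay channels with

$$C_{12}\le2,\qquad C\ge2\log q-2,\qquad R_S^\infty\le\log q+O(\log\log q).$$

Decoding raises the ceiling $C_\perp$ by at most two bits here. Repeating the observation without decoding nearly doubles it.

## IV. Cost of Independent Inputs for the Gaussian Relay Channel

Consider the Gaussian model of [1], but with one noise common to both receivers:

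$$Y_2=aX_1+Z,\qquad Y_3=X_1+bX_2+Z,\qquad Z\sim\mathcal N(0,1).\tag{7}$$

The power constraints are $P_1$ and $P_2$. In the multi-letter rates they are imposed as $\mathsf E\|X_k^n\|^2\le nP_k$. Write $P=P_1$, $Q=b^2P_2$ and $g=\sqrt{1+Q}$, so that $C_\perp=\frac12\log(g^2+P)$. Define

$$\kappa=|a|g-a,\qquad\nu=\sqrt{1+a^2g^2-\min\{a^2,1\}} .$$

**Theorem 4.** Let $a<1$, $a\ne0$ and $P,Q>0$ in (7).

(a) The multi-letter rates satisfy $R_{SN}^\infty=C_\perp$ and $2^{2R_S^\infty}\le g^2+\nu P+a^2P^2$.

(b) The capacity satisfies $2^{2C}\le g^2+(1+2\kappa)P+a^2(1-a)(1+\kappa)P^2$. As $P\to0$ with $a$ and $Q$ fixed,

$$2^{2C}=g^2+(1+2\kappa)P+o(P).$$

(c) As $a\to0$ with $P$ and $Q$ fixed, $C-C_\perp=\Theta(|a|)$, whereas $R_S^\infty-C_\perp=O(a^2)$.

Note that $\kappa>0$ and $\nu\le1+\kappa$. Indeed, $\nu\le1+|a|(g-1)$ if $|a|\le1$, and $\nu=|a|g$ if $a\le-1$. Hence $R_S^\infty<C$ for all sufficiently small $P$. To first order in $P$, superposition-forward recovers at most half of $C-C_\perp$.

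*Proof:* Channel variables denote vectors of length $n$.

*Analysis of the multi-letter rate:* Fix a distribution (1). Define $\alpha,\beta\ge0$ by

$$\mathsf E\|\mathsf E[X_1|V]\|^2=n\alpha^2P,\qquad\mathsf E\|\mathsf E[bX_2|V]\|^2=n\beta^2P .$$

Put $P'=(1-\alpha^2)P$ and $Q'=Q-\beta^2P$. The inputs are independent given $V$, so $\mathsf E[X_1^{\mathsf T}bX_2]\le n\alpha\beta P$. Hence

$$2^{2I_2/n}\le g^2+(1+2\alpha\beta)P.\tag{8}$$

Let $L=I(X_1;X_1+Z|U,V)$ and $\lambda=\min\{a^2,1\}$. For any input law, mutual information over a Gaussian channel is nondecreasing and concave in the signal-to-noise ratio [18]. Thus $I(X_1;Y_2|U,V)\ge\lambda L$, and

$$I(U;Y_2|V,X_2)=I(X_1;Y_2|V)-I(X_1;Y_2|U,V)\le\tfrac n2\log(1+a^2P')-\lambda L .$$

Conditional independence of the inputs also gives

$$I(X_1,X_2;Y_3|U,V)\le\min\big\{\tfrac n2\log(1+P'+Q'),\ L+\tfrac n2\log(1+Q')\big\}.$$

Average these two bounds with weights $1-\lambda$ and $\lambda$, so that $L$ cancels in $I_3$. By concavity of the logarithm,

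$$
\begin{aligned}
2^{2I_3/n}&\le(1+a^2P')\big(1+Q'+(1-\lambda)P'\big)\\
&\le g^2+\big(\nu^2(1-\alpha^2)-\beta^2\big)P+a^2P^2.
\end{aligned}\tag{9}
$$

If $\nu^2(1-\alpha^2)-\beta^2>\nu$, then $2\nu\alpha\beta\le\nu^2\alpha^2+\beta^2<\nu^2-\nu$, so $1+2\alpha\beta<\nu$. Either (8) or (9) therefore gives the bound on $R_S^\infty$. The bound $R_{SN}^\infty\le C_\perp$ follows as in Theorem 1.

*Converse:* We use Ozarow's added-noise argument [19], as applied to the diamond channel in [20]. Fix a code, and define $\sigma$ and $c$ by

$$h(Y_3)=\tfrac n2\log(2\pi e\sigma),\qquad\mathsf E[X_1^{\mathsf T}bX_2]=ncP .$$

Each $Z_i$ is independent of the message, the past and the current inputs. Hence $h(Y_3|M)\ge h(Z)$ and $I(M;Y_3)\le\frac n2\log\sigma$. It suffices to bound $\sigma$. The output power gives

$$\sigma\le g^2+(1+2c)P.\tag{10}$$

Write $Y_3=(1-a)X_1+T$, where $T=Y_2+bX_2$ is a function of $Y_2$. Obtain $\tilde Y$ from $Y_3$ by adding independent white Gaussian noise of variance $s$. The entropy power inequality gives

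$$\tfrac n2\log(1+\sigma/s)\le I(X_1,T;\tilde Y)\le I(X_1;T)+I(X_1;\tilde Y|T)+I(T;\tilde Y|X_1).$$

We have $I(X_1;T)\le I(X_1;Y_2)\le\frac n2\log(1+a^2P)$. The conditional variance of $T$ given $X_1$ is at most

$$\mathsf E\|T-(a+c)X_1\|^2=\mathsf E\|bX_2-cX_1+Z\|^2\le n(g^2-c^2P).$$

Bounding the last two informations by Gaussian capacities yields

$$\sigma+s\le(1+a^2P)\Big(1+\frac{(1-a)^2P}{s}\Big)(s+g^2-c^2P).$$

Choose $s=g(1-a)/|a|$. Since $1+\kappa=1-a+|a|g$, expanding gives

$$\sigma\le g^2+\big((1+\kappa)^2-c^2\big)P+a^2(1-a)(1+\kappa)P^2.\tag{11}$$

Use (10) if $c\le\kappa$ and (11) if $c>\kappa$. This proves the upper bound in (b).

*Codebook generation:* We superimpose noisy network coding on linear relaying [6], in the spirit of hybrid coding [21]. Let $F$ and $G$ be power series with real coefficients, analytic on the closed unit disc, with $G(0)=0$. Write $\langle\cdot\rangle$ for the average over the unit circle. Suppose that $\langle|F|^2\rangle=P$ and

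$$\max_{|z|=1}\big(|1+aG|^2|F|^2+|1+G|^2\big)<\sigma_0:=g^2+P+2a\langle|F|^2\operatorname{Re}G\rangle.\tag{12}$$

We show that $2^{2C}\ge\sigma_0$.

Shrink $F$ slightly to leave slack in the source power. Take $\sigma$ strictly between the two sides of (12). Let $\mathbf F$ and $\mathbf G$ be the $n\times n$ lower triangular Toeplitz matrices of $F$ and $G$, and put

$$\Psi=\sigma\mathbf I-(\mathbf I+a\mathbf G)\mathbf F\mathbf F^{\mathsf T}(\mathbf I+a\mathbf G)^{\mathsf T}-(\mathbf I+\mathbf G)(\mathbf I+\mathbf G)^{\mathsf T}.$$

Truncating a convolution cannot increase its norm. Parseval's identity and (12) therefore show that $\Psi$ is positive semidefinite. Generate the source codebook with letters $X_1\sim\mathcal N(0,\mathbf F\mathbf F^{\mathsf T})$. Independently, generate the relay codebook with letters $J\sim\mathcal N(0,\Psi)$.

*Encoding:* Within each group of $n$ uses, the relay sends $bX_2=\mathbf GY_2+J$. This is strictly causal because $\mathbf G$ has zero diagonal. We obtain a memoryless vector relay channel with inputs $X_1,J$ and destination output

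$$Y_3=(\mathbf I+a\mathbf G)X_1+(\mathbf I+\mathbf G)Z+J .$$

This output has covariance $\sigma\mathbf I$. Expanding $\mathsf E\|X_1+bX_2+Z\|^2=n\sigma$ gives

$$\tfrac1n\mathsf E\|bX_2\|^2=\sigma-1-\tfrac1n\operatorname{tr}(\mathbf F\mathbf F^{\mathsf T})-\tfrac{2a}n\operatorname{tr}(\mathbf G\mathbf F\mathbf F^{\mathsf T}).$$

As $n\to\infty$, this tends to $\sigma-1-\langle|F|^2\rangle-2a\langle|F|^2\operatorname{Re}G\rangle$. For any $\sigma<\sigma_0$, the limit is below $Q$ if the shrinking of $F$ is slight enough. Fix $n$ large enough that both powers are strictly within their limits.

In the random code, the transmitted letters are i.i.d. with the above law. By the law of large numbers, the energy constraints hold with probability tending to one. A node falls silent if it would exceed its budget, which adds a vanishing error probability.

*Decoding:* Let $\hat Y_2=Y_2+\eta Z'$, with $Z'$ an independent standard Gaussian vector. Noisy network coding [3] achieves, per vector letter,

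$$\min\big\{I(X_1;\hat Y_2,Y_3|J),\ I(X_1,J;Y_3)-I(\hat Y_2;Y_2|X_1,J,Y_3)\big\}.\tag{13}$$

Since $\det(\mathbf I+\mathbf G)=1$, we have $I(X_1,J;Y_3)=\frac n2\log\sigma$. The variables $(X_1,J,Y_3)$ determine $Z$, and hence $Y_2$, so the subtracted term is zero. Finally,

$$Y_3-J-(\mathbf I+\mathbf G)\hat Y_2=(1-a)X_1-\eta(\mathbf I+\mathbf G)Z' .$$

The first term of (13) therefore tends to infinity as $\eta\to0$. Thus $2^{2C}\ge\sigma$, and $\sigma$ can be taken arbitrarily close to $\sigma_0$.

*Choice of filters:* With $G=0$ and $F=\sqrt P$, the scheme is plain noisy network coding. Hence $R_{SN}\ge C_\perp$, which completes (a).

For (b) we use an all-pass filter, a device familiar from feedback coding [22]. Let $1<\gamma<g$, let $\pm$ denote the sign of $a$, and take

$$1+G(z)=\frac{1+\gamma z}{1+z/\gamma},\qquad F(z)=\sqrt{P/k}\,\sum_{j=0}^{k-1}(\pm z)^j .$$

On the unit circle, $|1+G|=\gamma$ and $|F|^2\le kP$. For fixed $\gamma$ and $k$, condition (12) therefore holds for all small $P$.

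The function $|F|^2/P$ is the Fejér kernel centered at $z=\pm1$, and $G(\pm1)=\pm\gamma-1$. Hence $2a\langle|F|^2\operatorname{Re}G\rangle/P$ tends to $2(|a|\gamma-a)$ as $k\to\infty$. Letting $P\to0$, then $k\to\infty$, and then $\gamma\to g$ gives

$$\liminf_{P\to0}\frac{2^{2C}-g^2}{P}\ge1+2\kappa .$$

This completes (b).

For (c), take $G(z)=\pm fz$ and $F(z)=\sqrt{P/(1+f^2)}\,(1+fz)$. For a small fixed $f>0$, condition (12) holds for all small $|a|$. It gives

$$2^{2C}\ge g^2+P+\frac{2|a|f^2P}{1+f^2}.$$

The upper estimates in (c) follow from (a) and (b), since $\kappa=O(|a|)$ and $\nu=1+O(a^2)$. ∎

The separation extends to nearly identical noises. The bound on $R_S^\infty$ uses only the marginal laws of the two noises. For fixed $n$ and $\eta>0$, the rate (13) is continuous in their correlation coefficient. Each strict gap obtained above therefore persists for all correlations sufficiently close to one.

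## V. Numerical Results

Table I lists the coefficient of $P$ in $2^{2R}$ as $P\to0$, for channel (7) with $Q=8$.

**Table I.** First-order coefficients from Theorem 4.

| $a$ | $-1$ | $-0.5$ | $-0.1$ | $0.1$ | $0.5$ |
|---|---|---|---|---|---|
| Multi-letter superposition noisy network coding | 1 | 1 | 1 | 1 | 1 |
| Multi-letter superposition-forward, at most | 3 | 1.74 | 1.04 | 1.04 | 1.74 |
| Capacity | 9 | 5 | 1.8 | 1.4 | 3 |

A gap also appears at the powers $P_1=P_2=5$ used in [1]. Let $b=2$ and $a=-0.1$, and choose $G(z)=-3z$ and $F(z)=\sqrt{5/2}\,(1+z)$. At $z=e^{i\omega}$, the expression maximized in (12) is

$$15.45+2.45\cos\omega+3\cos^2\omega\le20.9,$$

while $\sigma_0=27.5$. Theorem 4 gives $2^{2R_{SN}^\infty}=26$ and $2^{2R_S^\infty}\le26.73$. In bits per use,

$$R_{SN}^\infty\approx2.350,\qquad R_S^\infty\le2.371,\qquad2.390\le C\le2.501 .$$

The cut-set bound for this channel is about $2.762$ bits.

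## VI. Conclusions

Neither superposition noisy network coding nor superposition-forward achieves the relay channel capacity in general, even on arbitrarily long blocks. Their rates can be logarithmic in the capacity. A negligible rate of dependence can multiply the independent-input sum capacity by the number of transmitting nodes, and asymptotically by no more. For the Gaussian channel with common noise and nonzero $a<1$, the cost of independent inputs was determined to first order in the source power. Superposition-forward recovers at most half of it to that order. The case $a>1$, and the optimality of multi-letter superposition-forward with independent Gaussian noises, are not settled here.
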